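\documentclass[a4paper]{article}
\usepackage[left=1.4in,right=1.4in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A short proof of consistency for the unweighted Laplacian fluid approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fluid approximation of a continuous-time Markov chain can be built by embedding its states with Laplacian eigenvectors and fitting a Gaussian process to the embedded drift. The consistency theorem of Michaelides, Hillston and Sanguinetti says that, for population chains on a grid, this construction recovers the classical fluid limit.

We give a short, complete proof. The embedding is one fixed change of coordinates, so the drift transforms by the chain rule. The embedded states are Chebyshev nodes, so the regression reduces to polynomial interpolation. The argument covers the whole interior of the state-space and yields a rate of convergence.
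\end{abstract}

\section{Introduction}

Continuous-time Markov chains (CTMCs) with many states are often studied through an ordinary differential equation (ODE) that follows their average behaviour. For population chains (pCTMCs), the species counts supply the coordinates of this ODE and the reaction rates supply its vector field \cite{kurtz,dn}. Michaelides, Hillston and Sanguinetti \cite{mhs} proposed to compute both from the generator alone, using a spectral embedding and Gaussian process (GP) regression. Their Theorem~3.1 states that one such construction, the \emph{unweighted Laplacian fluid approximation}, has the classical limit when the transition graph is a grid.

The only proof we know of is in \cite[Appendix~B]{mhs}. It imports the spectrum of the grid from \cite{klopotek} and linearises the embedding near the centre. It then checks the three hypotheses of a general fluid limit theorem \cite{darling}, using respectively a computation of cell volumes, the $L^2$ universality of the GP kernel, and a power series expansion. The universality step is incomplete. It shows that some combination of kernels is close to the drift in $L^2$, whereas the ODE requires uniform control of one particular combination, the posterior mean.

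In this paper we keep the embedding in its exact form, $y_j=\cos\pi x_j$. One application of the chain rule then replaces the linearisation, the volumes and the series, and Gronwall's inequality replaces the general limit theorem. If convergence of the regression is granted, as it is in \cite{mhs}, nothing more is needed. We also prove that convergence, using one short lemma and the observation that the cosine sends the grid to the Chebyshev nodes.

\section{Background theory and related work}

We first fix the class of chains, and then recall the two textbook facts about polynomials that the proof uses. Throughout, $\|\cdot\|$ is the supremum norm and $C$ denotes a constant independent of the system size $n$, which may change from line to line.

\subsection{Population chains and the \emph{fluid limit}}\label{sec:chains}

Consider $d$ species with counts $\xi\in I_n=\prod_{j=1}^d\{0,\dots,n_j-1\}$, where $n\le n_j\le Cn$ and $n\to\infty$. The transition graph is a \emph{grid graph} if two states are joined by a transition, in at least one direction, exactly when they differ by a unit vector $\pm e_j$.

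\paragraph{Canonical embedding}
The concentrations of a state are
\[
\bx_n(\xi)=\big((\xi_j+\tfrac12)/n_j\big)_{j\le d}\in[0,1]^d .
\]
The half-step shift is a convenience and has no effect on the limit. Under \emph{hydrodynamic scaling}, the rates between neighbouring states of $I_n$ are
\[
Q_{\xi,\,\xi\pm e_j}=n_j\,\alpha^{\pm}_{n,j}(\bx_n(\xi)),
\]
where the functions $\alpha^\pm_{n,j}$ are bounded and Lipschitz on $[0,1]^d$, uniformly in $n$, and the drift $b_n=(\alpha^+_{n,j}-\alpha^-_{n,j})_{j\le d}$ converges uniformly to a field $b$. This includes the polynomial propensities of \cite{mhs}. The field $b$ is Lipschitz, and the \emph{canonical fluid approximation} is the solution of $\dot x=b(x)$.

\subsection{Polynomial and kernel interpolation}

\paragraph{Established guarantees}
For $h\in C[-1,1]$, let $E_k(h)$ be the uniform distance from $h$ to the polynomials of degree less than $k$, with $E_0(h)=\|h\|$. Jackson's theorem \cite[Ch.~4, \S6]{cheney} gives, for $k\ge1$,
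\begin{equation}\label{eq:jackson}
E_k(h)\le \frac{\pi A}{2k}\qquad\text{if $\theta\mapsto h(\cos\theta)$ is $A$-Lipschitz.}
\end{equation}
If $h\in C^1$, we may first subtract from $h$ a primitive of the best approximation to $h'$, and so obtain
\begin{equation}\label{eq:derivative}
E_k(h)\le \frac2k\,E_{k-1}(h').
\end{equation}
The \emph{Chebyshev nodes} are $Z_n=\{\cos(\pi(i+\frac12)/n):0\le i<n\}$. Every polynomial $p$ of degree less than $n$ satisfies $\|p\|\le(1+\frac2\pi\log n)\max_{Z_n}|p|$ \cite[Theorem~1.2]{rivlin}. Taking for $p$ the best approximation to $h$ gives
\begin{equation}\label{eq:nodes}
\|h\|\le(2+\log n)\Big(\max_{Z_n}|h|+E_n(h)\Big).
\end{equation}

\paragraph{Gaussian kernels and polynomials}
The resemblance between Gaussian and polynomial interpolation is well known. Driscoll and Fornberg \cite{df} established it for increasingly flat kernels. Platte and Driscoll \cite{pd} showed that Gaussian interpolants suffer from the Runge phenomenon even at a fixed lengthscale, so universality alone cannot imply their convergence.

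Closest to our regression step are the error estimates of Yarotsky \cite{yarotsky}, for analytic targets, and of Karvonen, S\"arkk\"a and Tanaka \cite{kst}, for targets in the reproducing kernel Hilbert space. Our target has square-root singularities in general, so neither applies. The reduction of Gaussians to exponentials and the expansion of $\prod(\partial-\lambda)$, both used below, appear in \cite{yarotsky}. Polynomial Lebesgue constants are applied to the Gaussian kernel in \cite[Remark~4.6]{kst}.

\section{Methodology}

We now describe the two stages of the unweighted Laplacian fluid approximation and state the theorem.

\subsection{Laplacian embedding of the grid}\label{sec:embedding}

The unweighted Laplacian is $(Lv)(\xi)=\sum_{\xi'\sim\xi}(v(\xi)-v(\xi'))$. Its eigenvectors follow from the reflection argument familiar from the discrete cosine transform \cite{strang}. For integers $0\le k_j<n_j$, put $v_k(\xi)=\prod_j\cos(\pi k_jx_j)$ with $x=\bx_n(\xi)$. A step out of $I_n$ reflects some $x_j$ in $0$ or $1$, and therefore does not change $v_k$. We may thus sum over all $2d$ steps at every state, which gives
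\[
Lv_k=\sum_j\big(2-2\cos(\pi k_j/n_j)\big)\,v_k .
\]
For $d=1$ these eigenvalues are distinct, so the $v_k$ form a basis. The same follows for every $d$ by taking products.

The embedding coordinates are $v_{e_1},\dots,v_{e_d}$. When the sides are equal, these span the eigenspace of the lowest non-zero eigenvalue; as in \cite{mhs}, we use the same eigenvectors for general sides. The embedding is therefore exactly
\begin{equation}\label{eq:embedding}
Y=\Phi\circ\bx_n,\qquad \Phi(x)=(\cos\pi x_1,\dots,\cos\pi x_d),
\end{equation}
and its image is $Z_{n_1}\times\dots\times Z_{n_d}$. The map $\Phi:[0,1]^d\to[-1,1]^d$ is a homeomorphism, and a diffeomorphism of the interiors. It depends neither on $n$ nor on the rates.

\subsection{Gaussian process regression of the drift}\label{sec:gp}

The drift at an embedded state is $R(\xi)=\sum_{\xi'\ne\xi}(Y(\xi')-Y(\xi))Q_{\xi\xi'}$. Each component is given a centred GP prior with the squared exponential kernel
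\[
K(y,y')=a^2\exp\Big(-\sum_i\frac{(y_i-y_i')^2}{2l_i^2}\Big).
\]
The amplitude $a>0$ and the lengthscales may depend on the component, on $n$ and on the data, provided that $l_i\ge l_0$ for a fixed $l_0>0$. The posterior mean $m_n$ is, componentwise, the unique combination of the functions $K(\cdot,Y(\xi))$ for which $m_n\circ Y=R$ \cite{rw}. The \emph{unweighted Laplacian fluid approximation} from a state $\xi_n$ is the solution of
\[
\dot y_n=m_n(y_n),\qquad y_n(0)=Y(\xi_n).
\]
It exists for all time because $m_n$ is globally Lipschitz. The optional variant with observation noise is treated separately in Appendix~\ref{app:noise}.

\subsection{Consistency result}

In the coordinates $y=\Phi(x)$, the canonical ODE becomes $\dot y=g(y)$, where
\begin{equation}\label{eq:g}
g_j(\Phi(x))=-\pi\sin(\pi x_j)\,b_j(x).
\end{equation}
The following is Theorem~3.1 of \cite{mhs}, with the sense of convergence made explicit.

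\begin{theorem}\label{thm:main}
For a pCTMC on a grid graph under hydrodynamic scaling, the unweighted Laplacian fluid approximation converges to the canonical one, written in the coordinates $y=\Phi(x)$. Precisely, put $\varepsilon_n=\|b_n-b\|+(\log n)^d/n$.
\begin{enumerate}
\item[(i)] The vector fields satisfy $\|m_n-g\|=O(\varepsilon_n)$ on $[-1,1]^d$.
\item[(ii)] Let $x:[0,T]\to(0,1)^d$ solve $\dot x=b(x)$, and let $\bx_n(\xi_n)\to x(0)$. Then
\[
\sup_{t\le T}|\Phi^{-1}(y_n(t))-x(t)|=O\big(\varepsilon_n+|\bx_n(\xi_n)-x(0)|\big),
\]
and the chain $X_n$ started at $\xi_n$ satisfies $\sup_{t\le T}|Y(X_n(t))-y_n(t)|\to0$ in probability.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Some identification of the two coordinate systems is implicit in any comparison of the two ODEs. In \cite{mhs} it is the tangent map of $\Phi$ at the centre of the cube, and agreement is argued only in a region away from the boundary. With $\Phi$ itself, agreement holds on the whole interior.

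The three fluid limit criteria checked in \cite{mhs} also follow. Convergence of the mean dynamics is (i), evaluated at the states. The criteria on initial conditions and noise pass from $\bx_n$ to $Y$ because $\Phi$ is $\pi$-Lipschitz.

\paragraph{Hyperparameters}
The conclusions of \cite{mhs} assert consistency for certain hyperparameters, without specifying them. Theorem~\ref{thm:main} covers every fixed choice, and also likelihood optimisation over $l_i\ge l_0$. It says nothing about unconstrained optimisation. Some restriction is necessary: if the lengthscales tend to $0$ with $n$ fixed, then $m_n\to0$ uniformly outside any neighbourhood of the embedded states. Lengthscales that shrink fast enough therefore freeze $y_n$ at its starting point.

\section{Conclusions}

On a grid, the Laplacian embedding differs from the canonical one by a fixed change of coordinates, and it places the states where interpolation is stable. These two facts give the consistency theorem. Both rest on the exact formula \eqref{eq:embedding}. The corresponding conjecture of \cite{mhs} for rate-weighted diffusion maps, where no such formula is available, is not addressed here.

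\begin{thebibliography}{99}

\bibitem{kurtz} T.~G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.} 7 (1970), 49--58.

\bibitem{dn} R.~W.~R. Darling and J.~R. Norris. Differential equation approximations for Markov chains. \emph{Probab. Surveys} 5 (2008), 37--79.

\bibitem{mhs} M.~Michaelides, J.~Hillston and G.~Sanguinetti. Geometric fluid approximation for general continuous-time Markov chains. \emph{Proc. R. Soc. A} 475 (2019). arXiv:1901.11417.

\bibitem{klopotek} M.~A. K{\l}opotek. Spectral analysis of Laplacian of a multidimensional grid graph. Preprint, 2017.

\bibitem{darling} R.~W.~R. Darling. Fluid limits of pure jump Markov processes: a practical guide. Preprint, 2002.

\bibitem{cheney} E.~W. Cheney. \emph{Introduction to Approximation Theory}. McGraw-Hill, 1966.

\bibitem{rivlin} T.~J. Rivlin. \emph{Chebyshev Polynomials}, 2nd ed. Wiley, 1990.

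\bibitem{df} T.~A. Driscoll and B.~Fornberg. Interpolation in the limit of increasingly flat radial basis functions. \emph{Comput. Math. Appl.} 43 (2002), 413--422.

\bibitem{pd} R.~B. Platte and T.~A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM J. Numer. Anal.} 43 (2005), 750--766.

\bibitem{yarotsky} D.~Yarotsky. Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes. \emph{J. Approx. Theory} 166 (2013). arXiv:1205.5961.

\bibitem{kst} T.~Karvonen, S.~S\"arkk\"a and K.~Tanaka. Kernel-based interpolation at approximate Fekete points. \emph{Numer. Algorithms} 87 (2021). arXiv:1912.07316.

\bibitem{strang} G.~Strang. The discrete cosine transform. \emph{SIAM Rev.} 41 (1999), 135--147.

\bibitem{rw} C.~E. Rasmussen and C.~K.~I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

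\end{thebibliography}

\appendix

\section{Proof of consistency on grid graphs}\label{app:proof}

The one auxiliary fact we need is that a sum of $n$ exponentials is almost a polynomial of degree less than $n$, however large its coefficients are.

\begin{lemma}\label{lem:exp}
Let $S=-S\subset[-c,c]$ have $n\ge2$ elements. Every linear combination $f$ of the functions $e^{\lambda s}$, $\lambda\in S$, satisfies $E_n(f)\le e^{4c^2}\|f\|/n$ on $[-1,1]$.
\end{lemma}

\begin{proof}
Let $Jf(s)=\int_0^sf$, and put
\[
p=\prod_{\lambda\in S}(1-\lambda J)f=\prod_{\lambda\in S,\ \lambda>0}(1-\lambda^2J^2)f .
\]
Since $\partial^np=\prod_{\lambda\in S}(\partial-\lambda)f=0$, the function $p$ is a polynomial of degree less than $n$. Expand the second product, and apply \eqref{eq:derivative} $2i$ times to $J^{2i}f$:
\[
E_n(f)=E_n(f-p)\le\sum_{i=1}^{\lfloor n/2\rfloor}\binom{\lfloor n/2\rfloor}{i}
\frac{(4c^2)^i\,\|f\|}{n(n-1)\cdots(n-2i+1)} .
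\]
The binomial coefficient is at most $n(n-2)\cdots(n-2i+2)/(2^i\,i!)$. After cancellation the denominator still contains $2(n-1)\ge n$, so the $i$th term is at most $(4c^2)^i\|f\|/(i!\,n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Drift at the states.} Define $g_n$ by \eqref{eq:g} with $b_n$ in place of $b$, so that $\|g_n-g\|\le\pi\|b_n-b\|$. A step out of $I_n$ does not change $Y$, by Section~\ref{sec:embedding}. Hence at every state, including the boundary states, with $x=\bx_n(\xi)$,
\begin{equation}\label{eq:drift}
\begin{split}
R_j(\xi)&=\sum_\pm\alpha^\pm_{n,j}(x)\;n_j\big[\cos\pi(x_j\pm1/n_j)-\cos\pi x_j\big]\\
&=g_{n,j}(Y(\xi))+O(1/n).
\end{split}
\end{equation}

\emph{Drift between the states.} Let $w(y)=\exp(-\sum_iy_i^2/(2l_i^2))$. On $[-1,1]^d$ we have $w\le1$, and $1/w$ is bounded and Lipschitz uniformly over $l_i\ge l_0$. Fix $j$ and put $h=(m_{n,j}-g_{n,j})/w$, a continuous function on the cube.

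Consider a segment crossing the cube parallel to axis $i$. Since
\[
K(y,y')=a^2\,w(y)\,w(y')\prod_r e^{y_ry_r'/l_r^2},
\]
the restriction of $m_{n,j}/w$ to this segment is a combination of the $e^{\lambda y_i}$ with $\lambda\in l_i^{-2}Z_{n_i}$. It is bounded by $\|h\|+C$. Apply Lemma~\ref{lem:exp} to it, with $c=l_0^{-2}$. Apply \eqref{eq:jackson} to $g_{n,j}/w$, whose composition with $\Phi$ is uniformly Lipschitz by \eqref{eq:g}. Together these give $E_{n_i}(h)\le C(1+\|h\|)/n$ on every such segment.

Let $H_i$ be the maximum of $|h|$ over the points of the cube whose first $i$ coordinates lie in $Z_{n_1},\dots,Z_{n_i}$. Then $H_0=\|h\|$, while $H_d\le C/n$ by \eqref{eq:drift}. Inequality \eqref{eq:nodes} gives
\[
H_{i-1}\le C\log n\,\big(H_i+(1+\|h\|)/n\big),
\qquad\text{whence}\qquad
\|h\|\le C\,\frac{(\log n)^d}{n}\,(1+\|h\|).
\]
For large $n$ the term in $\|h\|$ on the right can be absorbed on the left. Thus $\|m_n-g_n\|\le C(\log n)^d/n$, which proves (i).

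\emph{Trajectories.} We finish with the usual Gronwall argument \cite{kurtz,dn}. The path $z=\Phi(x)$ solves $\dot z=g(z)$. Choose $\rho>0$ so that its closed $\rho$-neighbourhood lies in a compact subcube of $(-1,1)^d$. On this subcube $g$ and $\Phi^{-1}$ are Lipschitz, say with constant $A$. Since $m_n\circ Y=R$, both $u=y_n$ and $u=Y(X_n)$ satisfy
\[
u(t)=Y(\xi_n)+\int_0^tm_n(u(s))\,ds+M(t),
\]
where $M=0$ in the first case and $M$ is a martingale in the second. The jumps have size $O(1/n)$ and total rate $O(n)$, so Doob's inequality gives $\mathbb{E}\sup_{t\le T}|M(t)|^2\le CT/n$. Put
\[
\eta=|Y(\xi_n)-z(0)|+T\|m_n-g\|+\sup_{t\le T}|M(t)| .
\]
Up to and including the first time at which $|u-z|\ge\rho$, we have $|u(t)-z(t)|\le\eta+A\int_0^t|u-z|$, and hence $|u(t)-z(t)|\le\eta e^{AT}$. If $\eta e^{AT}<\rho$, no such time occurs in $[0,T]$, and the bound holds throughout.

For $u=y_n$, part (i) gives $\eta=O(\varepsilon_n+|\bx_n(\xi_n)-x(0)|)$, and applying $\Phi^{-1}$ proves the first claim of (ii). For $u=Y(X_n)$ we have $\eta\to0$ in probability, and the second claim follows by the triangle inequality.
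\end{proof}

\section{Regression with observation noise}\label{app:noise}

The drift values $R$ are known exactly, but \cite{mhs} also allows the regression to treat them as noisy. This supplement, which is not used in the proof above, shows that the limit is then the same.

\begin{proposition}
Let the $\alpha^\pm_{n,j}$ be polynomials of bounded degree, as in \cite{mhs}, and let the lengthscales lie in a fixed compact subset of $(0,\infty)$. Let $m_n^\sigma$ be the posterior mean under Gaussian noise of variance $\sigma^2$. If $\nu=\sigma^2/(a^2|I_n|)\to0$, in particular if $a$ and $\sigma$ are fixed, then $\|m_n^\sigma-m_n\|\to0$ on $[-1,1]^d$. Consequently Theorem~\ref{thm:main} holds for $m_n^\sigma$, with errors $o(1)$.
\end{proposition}

\begin{proof}
Rescale so that $a=1$, and first take $d=1$, $n_1=n$, with $n$ large. Let $\langle u,v\rangle$ be the average of $uv$ over $Z_n$, and $|\cdot|_2$ the associated norm. Let $\varphi_i$ be orthonormal eigenvectors of $n^{-1}(K(s,s'))_{s,s'\in Z_n}$, with eigenvalues $\mu_i\in(0,1]$. Extend them to $[-1,1]$ by kernel interpolation.

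The reproducing kernel Hilbert space $\mathcal H$ consists of the functions $w(s)\sum_rc_rs^r$ with finite squared norm $\sum_rc_r^2\,r!\,l^{2r}$. The interpolant of $u$ has squared norm $\sum_i\langle u,\varphi_i\rangle^2/\mu_i$, which is at most $\|u\|_{\mathcal H}^2$ if $u\in\mathcal H$ \cite[\S\S2.1, 4]{kst}. We claim that, for $t\ge1$, $s\in[-1,1]$, and any $u$ such that $u\circ\cos$ has supremum and Lipschitz constant at most $C$,
\begin{equation}\label{eq:blocks}
\sum_{\mu_i\ge e^{-t}}\varphi_i(s)^2\le Ct,\qquad
\sum_{\mu_i<e^{-t}}\langle u,\varphi_i\rangle^2\le Ct^{-3/2}.
\end{equation}

For the first bound, let $v=wf$ be a combination of the $\varphi_i$ with $\mu_i\ge e^{-t}$, with $|v|_2=1$. By duality it suffices to show that $\|f\|\le C\sqrt t$. The Chebyshev polynomials $1,\sqrt2T_1,\dots,\sqrt2T_{n-1}$ are orthonormal on $Z_n$, so $\|p\|\le\sqrt{2k}\,|p|_2$ whenever $\deg p<k\le n$. Hence
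\[
\|f\|\le C\sqrt k\,(1+E_k(f)).
\]
If $t\le n$, take $k=\lceil t\rceil$. Since $\|v\|_{\mathcal H}^2\le e^t$, the Taylor coefficients of $f$ satisfy $|c_r|\le Ce^{t/2-r}$, so $E_k(f)\le C$. If $t>n$, take $k=n$ and absorb $E_n(f)$ using Lemma~\ref{lem:exp}.

For the second bound, take $k=\lceil t^{3/4}\rceil$. By \eqref{eq:jackson} there is a polynomial $p$ of degree less than $k$ with $\|u/w-p\|\le C/k$. Its Chebyshev coefficients are bounded, and the monomial coefficients of $T_r$ have absolute sum at most $3^r$. Therefore $\|wp\|_{\mathcal H}^2\le(Ck)^k$, and the sum is at most $Ck^{-2}+2e^{-t}(Ck)^k\le Ct^{-3/2}$.

Apply Cauchy--Schwarz and \eqref{eq:blocks} on the blocks $e^{-2^{r+1}t}\le\mu_i<e^{-2^rt}$, $r\ge0$, and on $\mu_i\ge e^{-1}$. This gives
\begin{equation}\label{eq:tails}
\sum_{\mu_i<e^{-t}}|\langle u,\varphi_i\rangle\varphi_i(s)|\le Ct^{-1/4},\qquad
\sum_i|\langle u,\varphi_i\rangle\varphi_i(s)|\le C .
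\end{equation}

For general $d$, the eigenpairs $(\mu,\varphi)$ of the kernel matrix divided by $|I_n|$ are products of one-dimensional ones. Noise adds $\nu$ to the diagonal of this matrix, so
\[
m_{n,j}-m_{n,j}^\sigma=\sum_{(\mu,\varphi)}\frac{\nu}{\mu+\nu}\,\langle R_j,\varphi\rangle\,\varphi .
\]
By the first line of \eqref{eq:drift}, $R_j$ is a sum of boundedly many products $u_1(y_1)\cdots u_d(y_d)$ of functions to which \eqref{eq:tails} applies. The terms in which all $d$ factors of $\mu$ are at least $e^{-t}$ contribute at most $C\nu e^{dt}$. The others contribute at most $Ct^{-1/4}$. Let $n\to\infty$ and then $t\to\infty$. The Gronwall argument of Appendix~\ref{app:proof} now applies to the ODE driven by $m_n^\sigma$, and the estimate for the chain is unchanged.
\end{proof}

\end{document}
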